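# Tight Bounds for Multidimensional Grid Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following problem. A set of $d$-dimensional boxes is known in advance, and box-shaped bins arrive online. All side lengths are integers bounded by a constant $M$. An arriving bin has to be used whenever some unpacked item fits in it, and the cost is the total volume of the used bins. For $d=1$ this is Grid Scheduling, where the published bounds on the competitive ratio are $5/4$ and $13/7$.

We allow arbitrary item sizes and take the worst case over $M$. For every $d\ge 2$, we prove that the optimal asymptotic competitive ratio of deterministic algorithms is exactly $1+2^d/e$. For $d\ge3$, this is also the optimal randomized ratio. For $d=1$, we obtain a deterministic upper bound of $1+2/e<1.736$ and a randomized lower bound of $1+1/e>1.367$, and we refute a conjecture of Boyar and Ellen about two item sizes.

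*Keywords:* Online algorithms; variable-sized bin packing; multidimensional packing; Grid Scheduling.

## 1. Introduction

In most online packing problems, the bins are known and the items are revealed one by one. In Grid Scheduling [2], the items are known and the bins are revealed. The algorithm pays for every bin that can hold one of its remaining items, and it continues until everything is packed.

Boyar and Ellen [1] determined the competitive ratio when the items have sizes $S$ and $2S-1$ and the bins have size at most $4S-3$. They asked about other pairs of sizes, arbitrary sets of sizes, and randomization. We consider arbitrary sets of sizes, with items and bins that are $d$-dimensional boxes. As in [1], side lengths are integers bounded by $M$, the additive constant in the competitive ratio may depend on $M$, and lower bounds are approached as $M$ grows. We prove that the optimal ratios are as follows.

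| | deterministic | randomized (oblivious adversary) |
|---|---|---|
| $d\ge 3$ | exactly $1+2^d/e$ | exactly $1+2^d/e$ |
| $d=2$ | exactly $1+4/e$ | between $1+3/e$ and $1+4/e$ |
| $d=1$ | between $1+1/e$ and $1+2/e$ | between $1+1/e$ and $1+2/e$ |

We do not determine the exact ratio for $d=1$. However, the deterministic ratio becomes exactly $1+2/e$ if each bin may also limit the size of the individual items it accepts.

The constant arises as follows. An online algorithm cannot know which item sizes an optimal packing finishes first. It therefore falls behind on a $1/e$ fraction of the volume, and it can be made to pay $2^d$ times that volume. This gives only $1+(2^d-1)/e$, because the algorithm is ahead on other sizes and can skip bins that the optimal packing needs. The main work is to take this saving away. We build bins with a strip that the algorithm cannot fill, and the optimal packing fills the strip with the items on which the algorithm was ahead.

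**The Grid Scheduling Problem.** In the original application, an item is the memory requirement of a job, and a bin is the memory of a processor that has become idle. If jobs also have running times and processors announce how long they will be idle, then items and bins are rectangles, and the cost is the memory-time that is reserved. The case $d=2$ also describes cutting a known order of rectangles from sheets of unpredictable dimensions. We are not aware of earlier work on $d\ge2$.

**Related Work.** Zhang [3] introduced bin packing with bins arriving online, assuming that every item fits in every bin, and gave algorithms with ratio 2. Boyar and Favrholdt [2] dropped the assumption and proved the bounds $5/4$ and $13/7$. Epstein, Favrholdt and Levin [4] added conflicts between items. For classical online rectangle packing, where the items arrive, see the lower bound above $1.91$ in [5] and the upper bound $2.5545$ in [6].

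The fraction $1/e$ is familiar from online matching. Our adversaries use the random elimination argument of Karp, Vazirani and Vazirani [7]. Our algorithm follows the balancing idea of Kalyanasundaram and Pruhs [8], with the exponential price of Mehta, Saberi, Vazirani and Vazirani [9]. Such prices were applied to arrivals that select a whole configuration by Devanur et al. [10], and to hypergraph matching by Borst, Kashaev and Koh [11]. In those problems the adversary can prescribe which resources each arrival may use. Here it controls only $d$ side lengths, and it is itself obliged to use bins. Our proofs are self-contained.

**Overview.** Section 2 contains the definitions, and Section 3 the lower bounds. Section 4 shows why a fixed preference among sizes is not enough. Our algorithm, Price-Packer, is presented and analysed in Section 5. Section 6 treats two variants, and Section 7 lists open problems.

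## 2. Preliminaries

Items and bins are axis-parallel boxes with side lengths in $\{1,\dots,M\}$. Items with the same side lengths form a *type*. A set of items *fits* in a bin if the items can be translated into it with disjoint interiors.

The set $I$ of items is given. The bins of a sequence $\sigma$ arrive one at a time, and the contents of each bin are fixed before the next one is seen. A bin must receive at least one item if some unpacked item fits in it. So that all items get packed, every sequence ends with $|I|$ cubes of side $M$. We leave these cubes implicit in our constructions.

The *cost* of a packing is the total volume of its nonempty bins. The minimum cost of a packing that obeys the same rule is $\mathrm{OPT}(I,\sigma)$. We write $V$ for the total volume of the items, so $\mathrm{OPT}\ge V$.

For fixed $d$ and $M$, an algorithm $\mathbb A$ is *$c$-competitive* if there is a constant $\beta$ such that
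$$\mathbb E[\mathbb A(I,\sigma)]\le c\cdot \mathrm{OPT}(I,\sigma)+\beta$$
for all $I$ and $\sigma$. Take the infimum of such $c$ over deterministic algorithms, and then the supremum over $M$. We call the result $\mathrm{CR}_d$. The same quantity for randomized algorithms is $\mathrm{RCR}_d$, so $\mathrm{RCR}_d\le \mathrm{CR}_d$.

Following [1], a packing is *thrifty* if no bin could hold its contents together with an item from a later bin. Our results hold whether or not thriftiness is required. The lower bounds do not assume it of the algorithm, while Price-Packer and the offline packings in our lower bounds are thrifty.

A *plan* assigns every item to a bin so that the items assigned to each bin fit in it.

**Lemma 1.** *Suppose that a plan assigns items only to bins in a set $\mathcal U$, and that no bin outside $\mathcal U$ can hold an item assigned to a later bin. Then some thrifty packing uses only bins in $\mathcal U$. In particular, $\mathrm{OPT}$ is at most the total volume of $\mathcal U$.*

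*Proof.* Go through the bins in order. In each bin, put the unpacked items assigned to it, and then add unpacked items for as long as the set still fits. When a bin outside $\mathcal U$ arrives, every unpacked item is assigned to a later bin, so none fits. ∎

For a type with sides $a_1,\dots,a_d$, the *tight bin* has the same sides, and the *loose bin* has sides $2a_1-1,\dots,2a_d-1$. Every copy of the item placed in the loose bin has the centre of the bin in its interior. This gives the following.

**Observation 1.** *A loose bin holds only one item of its type. If all sides of the item are at least $K$, the volume of the bin is at least $(2-1/K)^d$ times that of the item.*

## 3. Lower Bounds

We begin with two sizes in one dimension. Boyar and Ellen conjectured that no other ratio between the two sizes improves the lower bound of $5/4$. Case II below shows, in its simplest form, the mechanism used later.

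**Proposition 1.** *For $d=1$, item sizes $S$ and $L=2S+1$, and $M=4S+1$, every deterministic algorithm has competitive ratio at least $9/7-O(1/S)$.*

*Proof.* There are $6N$ small items and $4N$ large items. The adversary first gives $3N$ bins of size $L$. Suppose that $k$ of them receive no large item. Then $N+k$ large items and at least $6N-2k$ small items remain.

**Case I:** $k\le N$. The adversary gives $6N$ bins of size $2S-1$ and then $4N$ bins of size $L$. The algorithm pays at least
$$3NL+(6N-2k)(2S-1)+(N+k)L=(20N-2k)S-O(N).$$
An offline packing puts all small items in the first $3N$ bins, skips the bins of size $2S-1$, and pays $7NL$.

**Case II:** $k>N$. The adversary gives $6N-2k$ bins of size $S$, then $N$ bins of size $M$, then $2k-2N$ bins of size $S$. Since $M<2L$, each remaining large item of the algorithm needs its own bin of size $M$. So it pays at least
$$3NL+(6N-2k)S+(N+k)M\ge(16N+2k)S.$$
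An offline packing puts large items in the first $3N$ bins, and one large and two small items in each of the $N$ bins of size $M$. It fills every bin it uses and pays $6NS+4NL$.

In both cases, the algorithm pays at least $18NS-O(N)$, and $\mathrm{OPT}\le 14NS+O(N)$. ∎

The remaining constructions have two parameters. The first, $K$, determines the types and $M$. The second, $N$, scales the number of items. We let $N\to\infty$, which removes the additive constant, and then let $K\to\infty$.

The bin sequences are random, and we compare the expected cost of a deterministic algorithm with the expected value of OPT. When the distribution does not depend on the algorithm, the bound also holds for randomized algorithms, by averaging over their random choices.

### 3.1. A bound for all dimensions

Call the first side of a box its *width*. In this subsection and the next, the types are the leaves $1,\dots,n$ of a complete ordered tree of depth $K$, numbered from left to right. Type $i$ has width $w_i=2^iK$, and its items have total width $N$, a multiple of $K^2w_n$.

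The *items of a node* $J$ are those of the leaves below it. Their total width is $\Lambda(J)$, and $w_J$ is the width of the last of these leaves. Put
$$\Lambda=nN,\qquad \varepsilon=1/K,\qquad q=1-\varepsilon.$$

**Observation 2.** *Items of widths at most $w_J$ can be arranged in rows of width $w_J$ so that every row but the last is exactly full.*

Indeed, take the items in order of non-increasing width. Each width divides $w_J$ and all the preceding widths, so no item crosses the end of a row. We will also use the identity
$$(1-q^K)-\sum_{j=0}^{K-1}\varepsilon q^j\,(1-q^{K-j})=q^K. \tag{1}$$

**Theorem 1.** *For every $d\ge1$, $\mathrm{RCR}_d\ge 1+(2^d-1)/e$.*

*Proof.* Let every inner node have $K$ children, and let all sides of the items other than the width be $K$. The adversary visits the root.

To visit a leaf $i$, it gives $N/w_i$ tight bins of type $i$. To visit an inner node $J$, it first gives *offers*: bins of width $w_J$, with other sides $K$, of total width $\varepsilon\Lambda(J)$. It then marks a uniformly random child of $J$ and handles the children from left to right. Unmarked children are visited. For the marked child, it goes through the leaves $i$ below it from left to right, giving $N/w_i$ loose bins of type $i$.

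Neither a tight nor a loose bin of type $i$ can hold a later type. By induction, the algorithm has packed all types up to $i$ once leaf $i$ has been handled.

The plan assigns the items of each marked child to the offers of its parent, and the items of each visited leaf to its tight bins. These bins are exactly full. When a loose bin of type $i$ arrives, all types up to $i$ have been assigned to earlier bins. By Lemma 1, $\mathrm{OPT}=V$.

Call an item *doomed* if it belongs to a marked node. The doomed items have total width $(1-q^K)\Lambda$, and the offers at depth $j$ have total width $\varepsilon q^j\Lambda$. An item that the algorithm packs in an offer of a node $J$ at depth $j$ belongs to $J$. The marks below $J$ have not yet affected the sequence, so the item is doomed with conditional probability $1-q^{K-j}$.

Every doomed item not packed in an offer goes alone into a loose bin. By (1), such items have expected volume at least $q^KV$. The expected cost is therefore at least
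$$V+\big((2-\varepsilon)^d-1\big)q^KV,$$
and $q^K\to1/e$. ∎

### 3.2. The tight deterministic bound

**Theorem 2.** *For every $d\ge2$, $\mathrm{CR}_d\ge 1+2^d/e$.*

In the previous proof, the algorithm skips the tight bins meant for items it packed early. We now place those items in a second row of later offers. They must be placed before the next loose bin arrives, since otherwise the plan would have to use that bin. For this reason, the offers of a node are spread over the whole time during which its subtree is handled.

**Items and marks.** Fix a deterministic algorithm, and let every inner node have $K^4$ children. Call the second side of a box its *height*. Type $i$ has width $w_i$ and height
$$h_i=H-2^{n-i},\qquad\text{where } H=2^nK.$$
All other sides are $K$. The heights are increasing and lie in $[qH,H]$. Moreover,
$$h_n<2h_1\qquad\text{and}\qquad h_n+h_f<2h_{f+1}\quad(1\le f<n). \tag{2}$$
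With $A=HK^{d-2}$, an item of width $w$ has volume between $qAw$ and $Aw$.

Every node other than the root is *marked* independently with probability $\varepsilon$.

**Offers.** For an inner node $Q$, a *$Q$-offer* is a bin of width $w_Q$ whose sides after the second are $K$. There are two kinds:

- A *single* offer has height $h_n$ and consists of a *lower row*.
- A *double* offer has height $h_n+h_f$ for some $f$. It consists of a lower row of height $h_n$ and an *upper row* of height $h_f$.

**The adversary.** A node is *empty* when the algorithm has packed all its items. The adversary calls Process on the root. It looks at a mark only in Step 2.

> **Process($J$)**
>
> 1. If $J$ is empty, call Close($J$) and return.
> 2. If $J$ is marked, go through its leaves $i$ from left to right, giving $N/w_i$ bins of type $i$. These bins are loose if $J$ is funded, as defined below, and tight otherwise. Return.
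> 3. Otherwise we say that $J$ is *entered*.
>    - If $J$ is a leaf, give tight bins of its type until $J$ is empty, and call Close($J$).
>    - If $J$ is an inner node, do the following for each child $P$, from left to right. Call Process($P$). Then, if $P$ was entered, give single $J$-offers until $J$ is empty or the $J$-offers given since the start of Process($P$) have total width $\varepsilon\Lambda(P)$.
>
> **Close($J$)**
>
> 1. Let $f$ be the last leaf of $J$. Do the following for each proper ancestor $P$ of $J$ other than the root. Let $Q$ be the parent of $P$. Let $X$ be the set of items of $J$ that the algorithm packed in $P$-offers, and let $x$ be their total width. Give $\lfloor x/w_Q\rfloor$ double $Q$-offers of height $h_n+h_f$, but stop as soon as $Q$ is empty. In the plan, fill the upper rows of these offers exactly with items of $X$, using Observation 2.
> 2. An item of $J$ is *stray* if the algorithm packed it in an offer and the plan has not put it in an upper row. Give one tight bin for each stray item.

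Consider a node found to be marked in Step 2 of Process, and let $P$ be its parent. The node is *funded* if $P$ has an earlier entered sibling and fewer than $K^3$ earlier children of $P$ were funded. Otherwise it is *unfunded*.

If $P$ is an entered child of $Q$, the *batch of $P$* consists of the double $Q$-offers given during Process($P$) and the single $Q$-offers given directly afterwards. Every offer belongs to exactly one batch.

**Lemma 2.**

*(a) When Process($J$) begins, the algorithm has packed all types to the left of $J$. When it ends, $J$ is empty.*

*(b) The algorithm uses every offer. In a $Q$-offer, it packs only items of $Q$, of total width at most $w_Q$.*

*(c) The batch of $P$ has total width at most $\varepsilon\Lambda(P)$, with equality if $P$ has a later entered sibling. Hence the $Q$-offers have total width at most $\varepsilon\Lambda(Q)$.*

*Proof.* Part (a) follows by induction along the execution. Once the earlier types are gone, each tight or loose bin of type $i$ receives one item of that type, as long as any remain.

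For (b), a $Q$-offer is given only when $Q$ is not empty, and every item of $Q$ fits in it. Earlier types are gone, and later types are too wide. When a double offer of height $h_n+h_f$ is given, all types up to $f$ are gone. So, by (2), every unpacked item is more than half as high as the offer, whether the offer is single or double. Items also span the offer in every coordinate after the second. Hence the packed items occupy disjoint intervals in the first coordinate.

We prove (c) from the leaves upwards. If $P$ is a leaf, its batch contains no double offers. Otherwise, each item takes part in at most one call of Close. So the total width of the double offers in the batch is at most that of the items packed in $P$-offers. By (b) and induction, this is at most $\varepsilon\Lambda(P)$. Since $w_Q$ divides $\varepsilon\Lambda(P)$, the single offers bring the total to exactly $\varepsilon\Lambda(P)$, unless the parent $Q$ is empty first. In that case, no later child of $Q$ is entered. ∎

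Define the following total widths:

- $W$, of all offers;
- $F$, of the items of funded nodes;
- $G$, of the items of unfunded nodes;
- $T$, of the stray items;
- $D$, of the items that the algorithm packs in loose bins.

**Lemma 3.** *We have $\mathrm{OPT}\le A(\Lambda+W-F)$. The cost of the algorithm is at least $qA\big(\Lambda-T-G+(2-\varepsilon)^dD\big)$.*

*Proof.* We complete the plan begun in Close. Stray items and items of unfunded nodes are assigned to the tight bins given for them. Items that the algorithm packed in tight bins at an entered leaf are assigned to those same bins.

Now let $P$ be a node with funded children, and let $P^-$ be its nearest earlier entered sibling. The funded children of $P$ have total width at most $K^3\Lambda(P)/K^4=\varepsilon\Lambda(P^-)$. By Lemma 2(c) and Observation 2, their items fit in the lower rows of the batch of $P^-$, and we assign them there. No batch is used twice in this way.

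Every leaf lies below exactly one node that is funded, unfunded, or passed to Close, so every item is now assigned. When a loose bin of type $i$ arrives, all items of types up to $i$ have been assigned to earlier bins, and later types are too wide for it. Lemma 1 therefore applies, with $\mathcal U$ consisting of the offers and the tight bins.

The lower rows have total width $W$. The upper rows and tight bins have the same total width as the items assigned to them, which is $\Lambda-F$. This proves the bound on OPT.

The algorithm uses all offers and all tight bins at entered leaves. The plan assigns items of total width $\Lambda-T-G$ to these bins, so their volume is at least $qA(\Lambda-T-G)$. By Observation 1, the loose bins that the algorithm uses have volume at least $(2-\varepsilon)^dqAD$. ∎

**Lemma 4.** *We have $T\le3\varepsilon\Lambda$ and $\mathbb E[W-F]\le\mathbb E[G]\le3\varepsilon\Lambda$.*

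*Proof.* The sum of $\Lambda(Q)$ over all inner nodes $Q$ is $K\Lambda$. Stray items have three sources.

- *Root offers.* The items packed in them have total width at most $\varepsilon\Lambda$.
- *Rounding.* There are at most $n$ calls of Close. Each rounds at most $K$ times and loses less than $w_n$ each time. The total is at most $nKw_n\le\varepsilon\Lambda$.
- *Stopping because $Q$ is empty.* For a given $Q$, this happens only while its last entered child $P$ is being processed. It affects only items packed in $P$-offers, whose total width is at most $\Lambda(Q)/K^4$. The sum over $Q$ is at most $\varepsilon\Lambda$.

Unfunded nodes also have three sources.

- *Marked children of the root.* Their expected total width is at most $\varepsilon\Lambda$.
- *Children of the first entered child of a node $Q$.* Their total width is at most $\Lambda(Q)/K^4$. The sum over $Q$ is at most $\varepsilon\Lambda$.
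- *Marked children of a node $P$ beyond the first $K^3$.* The number of marked children is binomial, with mean $K^3$ and variance at most $K^3$. Its expected excess over $K^3$ is thus at most $K^{3/2}$. This contributes at most $K^{-5/2}\Lambda(P)$, and the sum over $P$ is at most $\varepsilon\Lambda$.

Finally, for a node $J$ other than the root, let $\pi_J$ be the probability that Step 2 of Process($J$) is reached. This event is independent of the mark of $J$. So $J$ is entered with probability $q\pi_J$, and it is found marked with probability $\varepsilon\pi_J$. By Lemma 2(c),
$$\mathbb E[W]\le\sum_J q\pi_J\cdot\varepsilon\Lambda(J)\le\sum_J\varepsilon\pi_J\Lambda(J)=\mathbb E[F+G].\qquad∎$$

**Lemma 5.** $\mathbb E[D]\ge(q^K-3\varepsilon)\Lambda$.

*Proof.* Call an item *doomed* if it belongs to a marked node, whether or not the adversary ever looks at that mark. The doomed items have expected total width $(1-q^K)\Lambda$.

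Consider a $Q$-offer, where $Q$ has depth $j$. Condition on the execution up to and including the packing of this offer. That history is determined by the marks looked at so far, and the other marks remain independent.

Take an item packed in the offer. None of its nodes has been found marked, because such a node is emptied before any further offer is given. Its nodes at depths $1,\dots,j$ have been found unmarked. So the item is doomed with conditional probability at most $1-q^{K-j}$.

A node at depth $j$ is entered with probability at most $q^j$. By Lemma 2, the items packed in offers of nodes at depth $j$ have expected total width at most $\varepsilon q^j\Lambda$. By (1), the doomed items not packed in offers have expected total width at least $q^K\Lambda$.

Items of entered leaves are not doomed, and the tight bins given for stray items receive nothing from the algorithm. Hence each doomed item not packed in an offer is packed in a loose bin or belongs to an unfunded node. Thus $\mathbb E[D+G]\ge q^K\Lambda$, and Lemma 4 completes the proof. ∎

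*Proof of Theorem 2.* All sides are at most $M=2^{n+1}K$, which does not depend on $N$. By Lemmas 3–5,
$$\frac{\mathbb E[\mathbb A]}{\mathbb E[\mathrm{OPT}]}\ \ge\ \frac{q\,\big(1-6\varepsilon+(2-\varepsilon)^d(q^K-3\varepsilon)\big)}{1+3\varepsilon}\ \longrightarrow\ 1+\frac{2^d}{e}\quad\text{as }K\to\infty.\qquad∎$$

### 3.3. The tight randomized bound

The preceding adversary needs to know which nodes are empty. A third dimension makes this unnecessary. Two coordinates keep the types apart, and the third provides the strip.

**Theorem 3.** *For every $d\ge3$, $\mathrm{RCR}_d\ge1+2^d/e$.*

*Proof.* There are $n=K^2$ types, with $N$ items each, where $2^n$ divides $N$. For $1\le b\le K$, *block* $b$ consists of the types $(b-1)K+1,\dots,bK$. Type $i$ in block $b$ has sides
$$\big(2^iK,\ 2^{n+1-i}K,\ h_b,\ K,\dots,K\big),\qquad\text{where } h_b=K^2+b.$$
All item volumes agree to within a factor $1+1/K$. A loose bin of type $i$ holds no other type: later types are too long in the first coordinate, and earlier types in the second.

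An *offer* for block $b$ has sides $(2^{bK}K,\,2^nK,\,h,\,K,\dots,K)$. It is *single* if $h=h_b$, and *double* if $h=h_b+h_{b-1}$. Later blocks do not fit in it. Its base, formed by the first two coordinates, is tiled exactly by the bases of $c_b=2^{bK-1}$ items of any one type from the first $b$ blocks. Since $h<2h_b$, it holds at most $c_b$ items of block $b$.

Let $\eta=K^{-1/4}$ and $R=\lfloor(1-1/e-\eta)K\rfloor$. Take $K$ large enough that $K-R\le R$. The adversary handles the blocks in order, in $R$ rounds each. Round $t$ of block $b$ has two steps.

1. Give $N/c_b$ offers. They are double if $b\ge2$ and $t\le K-R$, and single otherwise.
2. Choose a uniformly random type of block $b$ among those not chosen before, and give $N$ loose bins of that type.

At the end, the adversary gives a tight bin for each item of the unchosen types of block $K$.

The plan assigns the type chosen in a round to the lower layers of that round's offers. It assigns the $K-R$ unchosen types of block $b-1$ to the upper layers of the double offers for block $b$, one type per round. The remaining items go into the final tight bins. All these bins are exactly full, so Lemma 1 gives $\mathrm{OPT}=V$. The offers have total volume $(1-O(1/K))V$.

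Fix a deterministic algorithm and a block. None of the block's items is packed before its first round. Consider the moment after the offers of round $t$. Let $Y_t$ be the packed fraction, averaged over the $K-t+1$ types not yet chosen. Let $Y_t'$ be the same average with the type chosen in round $t$ left out. Then
$$Y_1\le\frac1K,\qquad Y_{t+1}\le Y_t'+\frac1{K-t}.$$

Given the past, $Y_t'-Y_t$ has mean zero, and its absolute value is at most $1/(K-t)\le e/K$. So $Z_t=\sum_{u<t}(Y_u'-Y_u)$ is a martingale with mean zero and variance less than $8/K$. Also,
$$Y_t\le\sum_{u=1}^t\frac1{K-u+1}+Z_t\le-\ln(1-t/K)+Z_t.$$

For $t\le R$, we have $-\ln(1-t/K)\le1-\ln(1+e\eta)\le1-\eta$. Chebyshev's inequality gives $\Pr[Y_t=1]\le8/\sqrt K$. If $Y_t<1$, the algorithm has used every offer of round $t$. Its expected cost for offers is therefore $(1-o(1))V$.

The expected number of loose bins it uses in round $t$ is $N(1-\mathbb E[Y_t])\ge N(1+\ln(1-t/K))$. Hence the expected fraction of the block that it packs in loose bins is at least
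$$\frac1K\sum_{t=1}^R\big(1+\ln(1-t/K)\big)\ \longrightarrow\ \int_0^{1-1/e}\big(1+\ln(1-x)\big)\,dx=\frac1e.$$
By Observation 1, these bins cost at least $(2^d/e-o(1))V$ in expectation. ∎

## 4. Simple Non-Optimal Algorithms

Filling each bin as well as possible is not enough if ties are broken by a fixed preference.

**Example.** Take small items with sides $(S,S,\dots,S)$ and large items with sides $(2S,S,\dots,S)$, each type having total volume $V/2$. The adversary first gives tight bins of the large type, with total volume $V/2$.

If the algorithm fills them all with large items, the adversary continues with loose bins of the small type, followed by tight bins of the large type. If the algorithm fills them all with small items, the adversary continues with tight bins of the small type, followed by loose bins of the large type.

In both cases $\mathrm{OPT}=V$, and the ratio tends to $(2^d+1)/2$ as $S\to\infty$. This exceeds $1+2^d/e$ for every $d\ge2$.

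For $d=1$, the example shows that always preferring large items has ratio approaching at least $3/2$, even when the small size divides the large one. This corrects a remark in the concluding section of [1].

## 5. Price-Packer

The example suggests that a type should become less attractive as more of it is packed. Let $r_j$ be the fraction of the items of type $j$ that are still unpacked, and let $g(r)=1-e^{-r}$.

> **Price-Packer.** When a bin arrives, give each unpacked item of type $j$ the price $g(r_j)$ times its volume. Pack a set of unpacked items that fits in the bin and has the largest total price.

Prices are not updated while a bin is being packed. Every unpacked item has a positive price, so the algorithm uses every bin that it must use, and its packing is thrifty. For fixed $d$ and $M$, only a bounded number of combinations of types need to be compared for each bin.

**Theorem 4.** *Let $d\ge1$ and $U=M^d$. For all $I$ and $\sigma$,*
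$$\text{Price-Packer}(I,\sigma)\le\mathrm{OPT}(I,\sigma)+\frac{2^d}{e}V+2^{d+1}U^2+U^3.$$
*In particular, $\mathrm{CR}_d\le1+2^d/e$.*

*Proof.* There are at most $U$ types. Every bin has volume at most $U$ and holds at most $U$ items. Fix an optimal packing, and call a bin *extra* if that packing leaves it empty. The other bins cost Price-Packer at most OPT. We first bound the volume that it packs in extra bins, and then the cost of those bins.

Let $V_j$ be the total volume of type $j$. Let $o_j$ be the fraction of type $j$ that the optimal packing has not yet packed. Define
$$\Phi=\sum_jV_j\big(r_j-o_j\,g(r_j)\big).$$
Initially $\Phi=V/e$, and at the end $\Phi=0$.

Consider one bin, with $r_j$ and $o_j$ denoting the values just before it. Let $a_j$ and $b_j$ be the fractions of type $j$ put in this bin by Price-Packer and by the optimal packing, respectively. Then $\Phi$ decreases by
$$\Delta=\sum_jV_j\Big(a_j-b_j\,g(r_j)-(o_j-b_j)\big(g(r_j)-g(r_j-a_j)\big)\Big). \tag{3}$$

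**Case 1: The bin is extra.** Every $b_j$ is zero. The optimal packing may skip the bin only if $o_j=0$ for every type that fits in it. So $o_j=0$ whenever $a_j>0$. By (3), $\Delta=\sum_jV_ja_j$, which is the volume that Price-Packer puts in the bin.

**Case 2: The bin is not extra.** For $0\le a\le r\le1$,
$$g(r)-g(r-a)=e^{-r}(e^a-1)\le e^{-r}a+a^2.$$
Since $0\le o_j-b_j\le1$, equation (3) gives
$$\Delta\ge\sum_jV_j\big((a_j-b_j)\,g(r_j)-a_j^2\big).$$

Price-Packer could have copied the optimal packing of this bin, leaving out the items it no longer has. Hence
$$\sum_jV_j\,a_j\,g(r_j)\ \ge\ \sum_jV_j\min\{b_j,r_j\}\,g(r_j)\ \ge\ \sum_jV_j\big(b_j\,g(r_j)-b_j^2\big).$$
The last step holds because $b_j>r_j$ implies $b_jg(r_j)\le b_jr_j\le b_j^2$. Since $V_ja_j\le U$ and $V_jb_j\le U$, we obtain
$$\Delta\ge-\sum_jV_j(a_j^2+b_j^2)\ge-U\sum_j(a_j+b_j).$$

For each type, the values $a_j+b_j$ sum to 2 over all bins. The bins in Case 2 therefore increase $\Phi$ by at most $2U^2$ in total. By Case 1, Price-Packer puts volume at most $V/e+2U^2$ in extra bins.

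Call a used bin *sparse* if Price-Packer fills less than a $2^{-d}$ fraction of it. In a sparse bin, let $j$ have the largest $r_j$ among the types packed there. The chosen set has price at most $g(r_j)$ times its volume.

Since $\lfloor x\rfloor>x/2$ for $x\ge1$, a rectangular array of items of type $j$ fills more than a $2^{-d}$ fraction of the bin. This array would have a higher price than the chosen set. So too few items of type $j$ remained to form it, and in particular fewer than $U$ remained.

This can happen at most $U$ times for each type, because each such bin receives an item of that type. Thus there are at most $U^2$ sparse bins, and their total volume is at most $U^3$. The other extra bins that Price-Packer uses have total volume at most $2^d(V/e+2U^2)$. ∎

Together with Theorems 2 and 3, this gives our main result.

**Corollary 1.** *$\mathrm{CR}_d=1+2^d/e$ for every $d\ge2$, and $\mathrm{RCR}_d=1+2^d/e$ for every $d\ge3$.*

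## 6. Two Variants of Grid Scheduling

Apart from the bounds involving $U$, the proof of Theorem 4 uses only three facts about fitting:

- Items of the same type are interchangeable.
- A set that fits in a bin has at most the bin's volume, and its subsets also fit.
- If an item fits in a bin, then copies of it can fill more than a $2^{-d}$ fraction of the bin.

These facts hold in both variants below.

In the first variant, $d=1$ and each bin also has a *limit*. An item larger than the limit does not fit in the bin. This models a processor that restricts the memory available to a single job.

**Corollary 2.** *For one-dimensional Grid Scheduling with limits, the optimal deterministic competitive ratio, in the worst case over $M$, is exactly $1+2/e$.*

*Proof.* Use the adversary of Theorem 2 with $N$ items of each size $h_i$. Set every $w_i$ to 1 and $A$ to $H$, so that total width becomes a count and each row holds one item. Offers have size $h_n$ or $h_n+h_f$, as before. A $Q$-offer has limit $h_i$, where $i$ is the last leaf of $Q$. Tight and loose bins of type $i$ have limit $h_i$.

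The limits exclude exactly the types that were previously too wide. By (2), the algorithm packs only one item in each offer. Lemmas 2–5 therefore hold with $d=1$, by the same proofs. ∎

In the second variant, items may be rotated, in the sense that their sides may be permuted.

**Corollary 3.** *Corollary 1 also holds when rotations are allowed.*

*Proof.* Take a lower bound construction with sides at most $M$. Stretch coordinate $k$ of its items and bins by the factor $(M+1)^k$, and enlarge the final cubes accordingly.

A nontrivial permutation moves some side of an item to an earlier coordinate. There it is longer than the side of every bin preceding the final cubes. So rotations cannot be used in these bins. The costs counted in the lower bounds involve only these bins, and they are all multiplied by the same factor. ∎

## 7. Conclusions and Open Problems

A single simple algorithm is optimal among deterministic algorithms in every dimension $d\ge2$, and among randomized algorithms for $d\ge3$. The exact ratios for $d=1$ and the randomized ratio for $d=2$ remain open. In each of these cases, our upper and lower bounds differ by $1/e$.

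Corollary 2 shows what a better one-dimensional algorithm has to exploit. The three facts listed in Section 6 cannot give a deterministic bound below $1+2/e$. An improvement must use more, such as the fact that a bin with room for two small items also accepts one item of their combined size.

Our lower bounds use many types and very large values of $M$, and the additive constant in Theorem 4 is cubic in the largest bin volume. It would be interesting to know how quickly the optimal ratio approaches $1+2^d/e$ as the number of types grows. Even for two sizes in one dimension, we do not know whether $9/7$ is the exact deterministic ratio.
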